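\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\Icap}{I_\cap}
\newcommand{\Ift}{I_{\mathrm{ft}}}
\newcommand{\Vft}{V_{\mathrm{ft}}}
\newcommand{\Ipw}{I_{\mathrm{pw}}}
\newcommand{\Imin}{I_{\min}}
\newcommand{\Isx}{I_\cap^{\mathrm{sx}}}
\newcommand{\Rmin}{R_{\min}}
\newcommand{\Iwedge}{I_\cap^{\wedge}}

\title{Partial Information Decomposition When Two Principles Almost Hold\\[4pt]
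\large A Uniqueness Theorem up to Bounded Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three or more sources, no partial information decomposition (PID) has
nonnegative atoms and also obeys the source chain rule. We show that these two
incompatible principles nevertheless determine the decomposition up to a
bounded error. We consider finite variables and invariant PIDs, in which
redundancy depends only on the joint distribution of its arguments and is
unaffected by re-encoding them or by appending noise to the target. Our main
result is that such a PID violates the two principles by only a bounded number
of bits, for each number of sources, if and only if its atoms stay within a
bounded distance of an explicit nonnegative formula. Redundant information is
then the expected minimum of the pointwise mutual informations, up to an error
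that is bounded over all distributions and all alphabets. Such PIDs exist: we
prove that Milzman's fault-tolerance redundancy obeys the source chain rule
exactly and has atoms bounded from below in terms of the number of sources.
It is also the largest monotone invariant measure that obeys the rule. If
invariance under target noise is dropped, uniqueness holds up to a logarithm
of the target entropy, and this order cannot be improved.
\end{abstract}

\noindent\textbf{Keywords:} partial information decomposition; redundant
information; source chain rule; local positivity; uniqueness theorem

\section{Introduction}
\label{sec:introduction}

A partial information decomposition (PID) divides what a family of sources
reveals about a target into atoms, one for each pattern of access by
collections of sources \cite{williams,bits}. Shannon's mutual informations fix
only a few sums of these atoms. The central problem of the field is to find
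principles that fix the rest. About twenty proposals exist, and there is no
agreement among them \cite{liardi}. Some are singled out by a commitment to
what makes one source more informative than another, usually drawn from
decision theory \cite{broja,kolchinsky}. Attempts to rely instead on
properties of mutual information itself, such as nonnegativity and chain
rules, have led to contradictions \cite{matthias,gutknecht}.

One of these contradictions is our starting point. Gutknecht
\cite{gutknecht} introduced the \emph{source chain rule}, which holds exactly
when conditioning on some of the sources regroups the atoms as their access
patterns predict. He proved that, from three sources on, it is incompatible
with \emph{local positivity}, the nonnegativity of all atoms. In his
counterexample the two principles disagree by about $0.123$~bits. This leaves
two questions open. Does the conflict grow with the amount of information
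being decomposed? And if it does not, how much freedom remains for a PID that
comes close to satisfying both principles?

We show that the conflict is bounded for each number of sources, and that only
a bounded amount of freedom remains. We work with finite variables and with
\emph{invariant} PIDs, whose redundancy is a function of the joint
distribution of its arguments that ignores their encoding and any noise
appended to the target. Suppose that such a PID violates each principle by at
most $\delta$ bits on all distributions of up to $m+1$ sources. Then the
redundancy of any $m$ variables satisfies
\begin{equation}
\Bigl|\,\Icap(X_1,\ldots,X_m;T)-\E\min_i\log\frac{p(T\mid X_i)}{p(T)}\Bigr|
\;\leq\;m+1+(9m+1)\,\delta .
\label{eq:headline}
\end{equation}
The right-hand side depends on neither the distribution nor the alphabets.
Our main result (Theorem~\ref{thm:main}) turns this into a characterization:
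an invariant PID has bounded violations for every number of sources exactly
when all its atoms are given, up to a bounded error, by one explicit formula.
No order on sources, pointwise structure, continuity or identity property is
assumed.

Neither of the quantities to which the theorem leads is new. The pointwise
minimum in \eqref{eq:headline} was considered and set aside by Lizier, Flecker
and Williams \cite{lizier}. It turns out to lie within $\log m$ bits of the
fault-tolerance redundancy $\Ift$, which Milzman \cite{milzman} introduced and
showed to satisfy the Williams--Beer axioms. We prove that $\Ift$ obeys the
source chain rule and has bounded negative atoms
(Theorem~\ref{thm:existence}), and we characterize it exactly
(Theorem~\ref{thm:exact}). By contrast, each of the four redundancy measures
compared in \cite{gutknecht} can differ from it by a fixed fraction of the
target entropy.

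Section~\ref{sec:background} fixes the setting. Existence is proved in
Section~\ref{sec:existence} and uniqueness in Section~\ref{sec:uniqueness}.
Section~\ref{sec:exact} gives the exact characterization,
Section~\ref{sec:assumptions} shows what is lost when an assumption is
dropped, and Section~\ref{sec:discussion} considers what the results mean for
the choice of a measure.

\section{Background}
\label{sec:background}

Our notation follows \cite{gutknecht}. All random variables take finitely many
values, $\cT$ is the alphabet of the target $T$, logarithms are binary, and
$x_+:=\max(x,0)$. For sources $S_1,\ldots,S_n$ and a collection
$\bfa\subseteq[n]$, we put $S_{\bfa}:=(S_i)_{i\in\bfa}$. We abbreviate a pair
of variables $(X,Z)$ by $XZ$.

\subsection{Atoms, redundancy and the two principles}

Let $\B_n$ be the set of \emph{parthood distributions}, the monotone functions
$f$ from subsets of $[n]$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$
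\cite{bits}. A \emph{PID} assigns real \emph{atoms} $\Pi(f;T)$, $f\in\B_n$, to
every distribution of any number $n$ of sources and a target, such that
$I(S_{\bfa};T)=\sum_f f(\bfa)\,\Pi(f;T)$ for all $\bfa$. Its
\emph{redundancies} are
\begin{equation}
\Icap(\bfa_1,\ldots,\bfa_m;T):=\sum_{f\in\B_n}f(\bfa_1)\cdots f(\bfa_m)\,\Pi(f;T).
\label{eq:redundancy}
\end{equation}
Such a sum depends only on the antichain of minimal collections among the
$\bfa_i$. By M\"obius inversion, the linear map from a family of numbers
indexed by $\B_n$ to its sums \eqref{eq:redundancy}, one for each antichain of
nonempty collections, is invertible \cite{williams,bits}. We use this in two
ways. First, a symmetric functional induces a PID if it equals mutual
information for one argument and is unchanged by deleting a collection that
contains another. Second, if the sums of two families differ by at most
$\varepsilon$, then their members differ by at most $C_n\varepsilon$, where
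$C_n$ depends only on $n$.

\emph{Local positivity} requires $\Pi(f;T)\geq0$ for all $f$. The \emph{source
chain rule} \cite{gutknecht} requires that, for every context
$\bfc\subseteq[n]$ and all nonempty $\bfa_i\subseteq[n]\setminus\bfc$,
\begin{equation}
\Icap(\bfa_1\cup\bfc,\ldots,\bfa_m\cup\bfc;T)
=I(S_{\bfc};T)+\Icap(\bfa_1,\ldots,\bfa_m;T\mid S_{\bfc}).
\label{eq:scr}
\end{equation}
Here and below, a quantity conditioned on $Z$ is evaluated under each
distribution $p(\cdot\mid Z=z)$ and averaged over $z$. A PID is
\emph{monotone} if $\Icap(\bfa_1,\ldots,\bfa_m;T)\leq
\Icap(\bfb_1,\ldots,\bfb_k;T)$ whenever every $\bfb_j$ contains some $\bfa_i$.
This is the monotonicity of Williams and Beer, a consequence of local
positivity.

\subsection{Invariance and defects}

\begin{definition}[Invariance]
\label{def:invariance}
A PID is \emph{invariant} if it has the following two properties.
\begin{enumerate}[label=(I\arabic*),leftmargin=2.8em]
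\item The redundancy $\Icap(\bfa_1,\ldots,\bfa_m;T)$ depends only on the joint
distribution of $S_{\bfa_1},\ldots,S_{\bfa_m},T$. It is unchanged when any of
these $m+1$ variables is re-encoded by a map that is injective on its support.
\item The redundancy is unchanged when $T$ is replaced by $(T,N)$, where $N$
is conditionally independent of the sources given $T$.
\end{enumerate}
\end{definition}

Property (I1) combines re-encoding invariance \cite{matthias} with the usual
treatment of a collection as a single variable. It allows us to write
$\Icap(\bfX;T)$ for any tuple of variables $\bfX=(X_1,\ldots,X_m)$, and it
implies that an argument can be deleted if another argument is a function of
it. Mutual information has both properties. So do $\Imin$ \cite{williams},
$\Isx$ \cite{makkeh}, $\Rmin$ \cite{finn} and $\Iwedge$ \cite{griffith}; for
(I2), note that each is an average over $t$ of a function of $p(s)$ and
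$p(s\mid t)$.

\begin{definition}[Defect]
\label{def:defect}
The \emph{defect} of a PID at a distribution is the larger of two numbers: the
negative mass $\sum_f(-\Pi(f;T))_+$, and the greatest absolute difference
between the two sides of \eqref{eq:scr} over all contexts and collections. We
write $\delta_n\in[0,\infty]$ for the supremum of the defect over all
distributions of at most $n$ sources and a target, on all finite alphabets.
\end{definition}

In these terms, the no-go theorem of \cite{gutknecht} says that $\delta_3>0$.
Our proofs are easiest to read in terms of the \emph{residual uncertainty}
\begin{equation*}
V(\bfX;T):=H(T)-\Icap(\bfX;T).
\end{equation*}
For one variable this is $H(T\mid X_1)$, and the source chain rule takes the
form $V(X_1Z,\ldots,X_mZ;T)=V(\bfX;T\mid Z)$.

\section{A PID with bounded defects}
\label{sec:existence}

The expected minimum of the pointwise mutual informations,
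\begin{equation*}
\Ipw(\bfX;T):=\E\min_i\log\frac{p(T\mid X_i)}{p(T)},
\end{equation*}
is not itself the redundancy of a PID. An additional observation can lower the
probability of the actual target value, so $\Ipw(X,XZ;T)$ can be smaller than
$I(X;T)$. In this section we show that Milzman's measure corrects this flaw at
a bounded cost.

\subsection{The fault-tolerance redundancy}

A \emph{selector} is a random index $J\in[m]$ that may depend on $(\bfX,T)$ in
any way. Its receiver learns the pair $(J,X_J)$.

\begin{definition}[Fault-tolerance redundancy \cite{milzman}]
$\Ift(\bfX;T):=\min_J I(J,X_J;T)$, where the minimum is over all selectors.
\end{definition}

Milzman minimizes over random patterns of visible source failures that always
leave one of the collections intact. The two definitions agree. Given a
failure pattern, selecting the first intact collection reveals no more than
the pattern does. Given a selector, letting all sources outside the selected
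collection fail reveals no more than the selector does.

A \emph{forecast} from $X_i$ is a strictly positive conditional distribution
$q_i(t\mid x_i)$ on $\cT$. The following dual form of $\Vft:=H(T)-\Ift$ is a
minimax identity for logarithmic loss, of the kind used by van Ommen et al.\
for robust probability updating \cite{vanommen}.

\begin{lemma}[Forecast form]
\label{lem:forecast}
$\displaystyle\Vft(\bfX;T)=\inf_{q_1,\ldots,q_m}\E\max_i\log\frac1{q_i(T\mid X_i)}$.
\end{lemma}

\begin{proof}
Let $\lambda(j\mid x,t)$ be the conditional distribution of a selector, and
put $F(\lambda,q):=-\E\sum_j\lambda(j\mid\bfX,T)\log q_j(T\mid X_j)$. By Gibbs'
inequality, $\inf_qF=H(T\mid J,X_J)$, so $\Vft=\max_\lambda\inf_qF$. On the
other hand, $\max_\lambda F$ is the expectation in the statement. The function
$F$ is continuous, linear in $\lambda$ and convex in $q$. Both domains are
convex and that of $\lambda$ is compact, so the maximum and the infimum can be
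exchanged \cite{sion}.
\end{proof}

Thus every collection forecasts the target, and the worst of their scores
counts.

\begin{proposition}
\label{prop:ft}
$\Ift$ induces an invariant, monotone PID that satisfies the source chain
rule, and
\begin{equation}
\Ipw(\bfX;T)\leq\Ift(\bfX;T)\leq\Ipw(\bfX;T)+\log m .
\label{eq:sandwich}
\end{equation}
\end{proposition}

\begin{proof}
Symmetry, (I1) and $\Ift(X_1;T)=I(X_1;T)$ are immediate. If each $Y_j$
determines some $X_i$, then $Y_j$ can use the forecast of that $X_i$, and
Lemma~\ref{lem:forecast} gives $\Ift(\bfX;T)\leq\Ift(Y_1,\ldots,Y_k;T)$. This
recovers the monotonicity proved in \cite{milzman}. Applied in both
directions, it shows that a collection containing another can be deleted, so
$\Ift$ induces a PID.

For (I2), every selector satisfies $I(J,X_J;T,N)\geq I(J,X_J;T)$. Equality
holds if $J$ is drawn from $(\bfX,T)$ independently of $N$, which can be
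arranged for any prescribed distribution of $(J,\bfX,T)$.

Forecasts $q_i(t\mid x_i,z)$ from the variables $X_iZ$ can be optimized
separately for each $z$. Hence $\Vft(X_1Z,\ldots,X_mZ;T)=\Vft(\bfX;T\mid Z)$,
which is the source chain rule.

Letting each $q_i$ tend to the posterior $p(t\mid x_i)$ gives the first
inequality in \eqref{eq:sandwich}. For the second, any forecasts satisfy
\begin{equation*}
\max_i\log\frac1{p(T\mid X_i)}-\max_i\log\frac1{q_i(T\mid X_i)}
\leq\log\sum_i\frac{q_i(T\mid X_i)}{p(T\mid X_i)} .
\end{equation*}
Each ratio has expectation at most one, so by Jensen's inequality the
right-hand side has expectation at most $\log m$.
\end{proof}

\subsection{Its atoms}

Let $\iota_{\bfa}:=\log\bigl(p(T\mid S_{\bfa})/p(T)\bigr)$. For one
realization, picture each collection as a column of height $\iota_{\bfa}$, and
assign each horizontal layer to the collections whose columns reach above it.
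The expected thickness of the layers assigned to the access pattern $f$ is the
\emph{layer atom}
\begin{equation}
\Lambda(f;T):=\E\Bigl(\min_{f(\bfa)=1}\iota_{\bfa}-\max_{f(\bfa)=0}\iota_{\bfa}\Bigr)_+ .
\label{eq:layer}
\end{equation}
When the heights increase with the collection, this slicing is the familiar
reason why a minimum has nonnegative atoms \cite{williams,finn}. Our heights
are only nearly increasing. We state the resulting estimate for general
heights, since it is needed again in Section~\ref{sec:assumptions}.

\begin{lemma}[Layers]
\label{lem:layers}
Let $u_{\bfa}$, $\bfa\subseteq[n]$, be real random variables with
$u_\emptyset=0$ and $\E(u_{\bfa}-u_{\bfa\cup\{j\}})_+\leq c$ for all $\bfa$ and
$j$. Define $\Lambda_u(f)$ by \eqref{eq:layer} with $u$ in place of $\iota$.
Then, for all nonempty $\bfa_1,\ldots,\bfa_m$,
\begin{equation*}
\Bigl|\sum_{f\in\B_n}f(\bfa_1)\cdots f(\bfa_m)\,\Lambda_u(f)-\E\min_iu_{\bfa_i}\Bigr|\leq c\,n2^{n-1}.
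\end{equation*}
\end{lemma}

\begin{proof}
Fix a realization, and put $\mu:=\min_iu_{\bfa_i}$. For a level
$y\in\mathbb R$, let $\varphi_y(\bfa)$ be the indicator of $u_{\bfa}>y$. Call
$y$ \emph{bad} if $\varphi_y$ is not monotone. Every bad level lies in one of
the $n2^{n-1}$ intervals $[u_{\bfa\cup\{j\}},u_{\bfa})$ with $j\notin\bfa$, so
the bad levels have expected Lebesgue measure at most $c\,n2^{n-1}$.

The quantity averaged in $\Lambda_u(f)$ is the measure of
$\{y:\varphi_y=f\}$. Summing it over the $f\in\B_n$ with all $f(\bfa_i)=1$
gives the measure of the levels in $[0,\mu)$ that are not bad. If $\mu\geq0$,
this differs from $\mu$ by at most the measure of the bad levels. If $\mu<0$,
it is zero, and the same bound holds because every level in $[\mu,0)$ is bad.
Taking expectations proves the claim.
\end{proof}

\begin{theorem}[The conflict is bounded]
\label{thm:existence}
For every $n$ there is a constant $\kappa_n$ such that the atoms of $\Ift$
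satisfy $|\Pi_{\mathrm{ft}}(f;T)-\Lambda(f;T)|\leq\kappa_n$ for all
$f\in\B_n$ and all distributions. Hence $\Ift$ has $\delta_n<\infty$ for every
$n$. For two sources, its synergy is at least $-1$~bit and its other atoms are
nonnegative.
\end{theorem}

\begin{proof}
For $\bfa\subseteq\bfb$,
\begin{equation}
\E\,2^{\iota_{\bfa}-\iota_{\bfb}}=\E\,\frac{p(T\mid S_{\bfa})}{p(T\mid S_{\bfb})}\leq1 .
\label{eq:ratio}
\end{equation}
Since $x_+\leq2^x$, Lemma~\ref{lem:layers} applies to $\iota$ with $c=1$.
By \eqref{eq:sandwich}, the sums of $\Lambda$ and of $\Pi_{\mathrm{ft}}$ for
any antichain then differ by at most $n2^{n-1}+n$. M\"obius inversion gives
$\kappa_n$. As $\Lambda\geq0$ and the source chain rule holds exactly, the
defects are bounded.

For two sources, $0\leq\Ift\leq I(S_i;T)$, so only the synergy can be
negative. It equals $I(S_1S_2;T)-I(S_1;T)-I(S_2;T)+\Ift$. By
\eqref{eq:sandwich}, Jensen's inequality and \eqref{eq:ratio}, this is at least
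\begin{equation*}
\E\bigl[\iota_{12}-\max(\iota_1,\iota_2)\bigr]
\geq-\log\E\bigl[2^{\iota_1-\iota_{12}}+2^{\iota_2-\iota_{12}}\bigr]\geq-1 .\qedhere
\end{equation*}
\end{proof}

\section{Uniqueness up to a bounded error}
\label{sec:uniqueness}

We now show that every invariant PID with bounded defects is close to the one
just described. The main task is to force redundancy to be large, also when
the sources seem to have nothing in common. An example shows where the
pressure comes from.

\subsection{An example}

\begin{example}[Copying two strings]
\label{ex:copy}
Let $X_1$ and $X_2$ be independent uniform strings of $k$ bits, and let
$T=(X_1,X_2)$. The target is a cell of a square grid. The first source names
its row and the second its column.
\end{example}

Informally, the argument runs as follows. Shuffle the cells by a secret
random permutation. Each source now names an unstructured list of $2^k$ cells
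that contains the target. Someone who holds one list learns nothing about the
target from the union of the two lists, because the union singles out no
element of the list already held. By local positivity, the information in the
union is therefore shared by the two sources, and it amounts to more than
$k-1$ bits. Now reveal the permutation to both sources. By local positivity
again, this does not lower their redundancy. But the permutation is
independent of the shuffled target, and once it is known we are back at the
grid. By the source chain rule, the row and the column share at least $k-1$
bits, up to the errors made in these few steps.

\subsection{Three lemmas}

The first lemma collects the only uses we make of the two principles.

\begin{lemma}[Rules for the residual uncertainty]
\label{lem:rules}
Let a PID satisfy \textnormal{(I1)} and $\delta_{m+1}\leq\delta<\infty$. For
all $\bfX=(X_1,\ldots,X_m)$, $Z$ and $T$, and every $j\in[m]$,
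\begin{align}
&\bigl|V(X_1Z,\ldots,X_mZ;T)-V(\bfX;T\mid Z)\bigr|\leq\delta,\tag{R1}\\
&V(\bfX;T\mid Z)\leq V(\bfX;T)+2\delta,\tag{R2}\\
&V(\bfX;T)\geq H(T\mid X_j)-\delta,\tag{R3}\\
&V(\bfX;T)\leq H(T\mid Z)+\textstyle\sum_iI(Z;T\mid X_i)+m\delta,\tag{R4}\\
&V(\bfX;T)\leq V(Z,X_2,\ldots,X_m;T)+\bigl[V(X_1,Z;T)-H(T\mid Z)\bigr]+\delta.\tag{R5}
\end{align}
\end{lemma}

\begin{proof}
Consider the PID of the sources $X_1,\ldots,X_m,Z$. Rule (R1) is the source
chain rule with context $Z$, up to the defect. Write $f_i$, $f_Z$ and $f_{iZ}$
for the values of $f$ on $X_i$, on $Z$ and on their pair. A sum of atoms with
coefficients in $[0,c]$ is at least $-c\delta$. The remaining rules are
instances of this bound.

The coefficients $\prod_if_{iZ}-\prod_if_i\in\{0,1\}$ give
$V(X_1Z,\ldots,X_mZ;T)\leq V(\bfX;T)+\delta$, and (R2) follows with (R1). The
coefficients $f_j-\prod_if_i\in\{0,1\}$ give (R3).

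For (R4), use the coefficients $\prod_if_i+\sum_i(f_{iZ}-f_i)-f_Z$. If all
$f_i=1$, this is $1-f_Z$. If some $f_i=0$ and $f_Z=0$, it is a sum of $m$
terms in $\{0,1\}$. If some $f_i=0$ and $f_Z=1$, then all $f_{iZ}=1$, and it
is the number of vanishing $f_i$ minus one. In each case it lies in $[0,m]$.

For (R5), put $r:=\prod_{i\geq2}f_i$ and use the coefficients
$f_1r+f_Z(1-f_1)-f_Zr$. They equal $f_1r$ if $f_Z=0$ and $(1-f_1)(1-r)$ if
$f_Z=1$.
\end{proof}

The bracket in (R5) is the unique information of $Z$ with respect to $X_1$.
It vanishes if $Z$ is a function of $X_1$. Variables $Z$ for which the sum in
(R4) vanishes are those used by Griffith and Ho to define redundancy
\cite{griffithho}. The shuffle in the next proof creates such a variable where
the original distribution may have none that is informative.

\begin{lemma}[Lists]
\label{lem:lists}
Let a PID be invariant, with $\delta_3\leq\delta<\infty$. For $i=1,2$, let
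$L_i\subseteq\cT$ be a set that is a function of $X_i$ and contains $T$ almost
surely. Then, for all weights $w:\cT\to(0,\infty)$,
\begin{equation*}
V(X_1,X_2;T)\leq\E\log\frac{w(L_1\cup L_2)}{w(T)}+6\delta,
\end{equation*}
where $w(L):=\sum_{t\in L}w(t)$. For constant weights, \textnormal{(I2)} is not
needed.
\end{lemma}

\begin{proof}
First let $w=1$. Two applications of (R5) give
$V(X_1,X_2;T)\leq V(L_1,L_2;T)+2\delta$. Let $\sigma$ be a uniformly random
permutation of $\cT$, independent of all other variables, and put
$T':=\sigma(T)$ and $L_i':=\sigma(L_i)$. Given $\sigma$, the primed variables
are re-encodings of the original ones. By (I1) and (R2),
\begin{equation*}
V(L_1,L_2;T)=V(L_1',L_2';T'\mid\sigma)\leq V(L_1',L_2';T')+2\delta .
\end{equation*}
Let $Z:=L_1'\cup L_2'$. The distribution of $(T',L_i',Z)$ is invariant under
every fixed permutation of $\cT$. For sets $A\subseteq D$, a transposition of
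two elements of $A$ fixes both sets, so the probability of
$\{T'=t,\,L_i'=A,\,Z=D\}$ is the same for all $t\in A$. Hence $T'$ is uniform
on $L_i'$ given $(L_i',Z)$, and $I(Z;T'\mid L_i')=0$. By (R4),
\begin{equation*}
V(L_1',L_2';T')\leq H(T'\mid Z)+2\delta\leq\E\log|L_1\cup L_2|+2\delta .
\end{equation*}
The three estimates together prove the case $w=1$.

The claimed bound is continuous in $w$ and unchanged by rescaling $w$, so it
remains to treat integer weights. Given $(X_1,X_2,T)$, let $N$ be uniform on
$\{1,\ldots,w(T)\}$. By (I2), passing to the target $(T,N)$ leaves the
redundancy unchanged, and therefore increases $V$ by $\E\log w(T)$. Now apply
the case $w=1$ to the lists $\{(t,j):t\in L_i,\ 1\leq j\leq w(t)\}$, whose
union has $w(L_1\cup L_2)$ elements.
\end{proof}

A general source does not name a short list. The next lemma lets us trade it,
at a bounded cost, for a variable that knows the original target completely
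and instead lacks the first few bits of an unrelated random string.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let a PID be invariant, with $\delta_3\leq\delta<\infty$. Let $q$ be a
forecast from $X$, and put $\ell:=\lceil-\log q(T\mid X)\rceil$. Let $B$ be a
uniform string of $K\geq\max\ell$ bits, independent of $(X,T)$, and let
$B_{>\ell}$ be $B$ without its first $\ell$ bits. With $\widetilde T:=(T,B)$
and $Y:=(X,T,B_{>\ell})$,
\begin{equation*}
V(XB,Y;\widetilde T)-H(\widetilde T\mid Y)\leq1+7\delta .
\end{equation*}
\end{lemma}

\begin{proof}
We have $H(\widetilde T\mid Y)=\E\ell$. Both arguments of $V$ contain $X$, so
by (R1),
\begin{equation*}
V(XB,Y;\widetilde T)\leq V\bigl(B,(T,B_{>\ell});\widetilde T\mid X\bigr)+\delta .
\end{equation*}
Given $X=x$, use the weights $w(t,b):=q(t\mid x)$ on $\cT\times\{0,1\}^K$. The
variable $B$ determines the list $\cT\times\{B\}$, of weight one. The variable
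$(T,B_{>\ell})$ determines the list of the $2^\ell$ values of $\widetilde T$
compatible with it, of weight $2^\ell q(T\mid x)$. The ratio in
Lemma~\ref{lem:lists} is thus at most $1/q(T\mid x)+2^\ell\leq2^{\ell+1}$.
Averaging over $x$ bounds the conditional term by $\E\ell+1+6\delta$.
\end{proof}

\subsection{The theorem}

If all sources are exchanged using the same string, the parts of the target
that they lack become nested. Their redundancy can then be read off.

\begin{theorem}[The two principles determine the PID up to a bounded error]
\label{thm:main}
Consider an invariant PID of finite variables. If $m\geq2$ and
$\delta:=\delta_{m+1}<\infty$, then for every distribution of
$\bfX=(X_1,\ldots,X_m)$ and $T$,
\begin{equation}
\Ift(\bfX;T)-(m+1)-(9m+1)\delta\;\leq\;\Icap(\bfX;T)\;\leq\;\Ift(\bfX;T)+3\delta .
\label{eq:main}
\end{equation}
Moreover, the following statements are equivalent.
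\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.4em]
\item $\delta_n<\infty$ for every $n$.
\item For every $n$, the differences $\Pi(f;T)-\Pi_{\mathrm{ft}}(f;T)$ are
bounded over all $f\in\B_n$ and all distributions.
\item For every $n$, the differences $\Pi(f;T)-\Lambda(f;T)$ are bounded over
all $f\in\B_n$ and all distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound, let $J$ be a selector. Apply (R2), and then (R3) with the
index $j$ under each distribution $p(\cdot\mid J=j)$:
\begin{equation}
V(\bfX;T)\geq V(\bfX;T\mid J)-2\delta\geq H(T\mid J,X_J)-3\delta .
\label{eq:upper}
\end{equation}
Maximizing over $J$ gives $\Icap\leq\Ift+3\delta$.

For the lower bound, fix forecasts $q_1,\ldots,q_m$. Put
$\ell_i:=\lceil-\log q_i(T\mid X_i)\rceil$ and $\ell^*:=\max_i\ell_i$. Let $B$
be a uniform string of $K\geq\max\ell^*$ bits, independent of $(\bfX,T)$, and
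put $\widetilde T:=(T,B)$ and $Y_i:=(X_i,T,B_{>\ell_i})$. Given $B$, the target
$\widetilde T$ is a re-encoding of $T$. By (I1) and (R1),
\begin{equation}
V(\bfX;T)=V(\bfX;\widetilde T\mid B)\leq V(X_1B,\ldots,X_mB;\widetilde T)+\delta .
\label{eq:step1}
\end{equation}
Next, replace $X_iB$ by $Y_i$ for $i=1,\ldots,m$ in turn. By (R5) and
Lemma~\ref{lem:exchange}, each replacement costs at most $1+8\delta$, so
\begin{equation}
V(X_1B,\ldots,X_mB;\widetilde T)\leq V(Y_1,\ldots,Y_m;\widetilde T)+m(1+8\delta).
\label{eq:step2}
\end{equation}
Finally, let $Z:=(\bfX,T,B_{>\ell^*})$. The pair $(Y_i,Z)$ is a re-encoding of
$(\bfX,T,B_{>\ell_i})$, which leaves exactly $\ell_i$ uniform bits of
$\widetilde T$ undetermined. Hence
$H(\widetilde T\mid Y_i,Z)=\E\ell_i=H(\widetilde T\mid Y_i)$, that is,
$I(Z;\widetilde T\mid Y_i)=0$. By (R4),
\begin{equation}
V(Y_1,\ldots,Y_m;\widetilde T)\leq H(\widetilde T\mid Z)+m\delta=\E\ell^*+m\delta .
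\label{eq:step3}
\end{equation}
Combining \eqref{eq:step1}--\eqref{eq:step3} and removing the ceilings, we
obtain
\begin{equation*}
V(\bfX;T)\leq\E\max_i\log\frac1{q_i(T\mid X_i)}+m+1+(9m+1)\delta .
\end{equation*}
Taking the infimum over forecasts proves \eqref{eq:main}, by
Lemma~\ref{lem:forecast}.

If (i) holds, apply \eqref{eq:main} with $X_i=S_{\bfa_i}$ to each of the
finitely many antichains with at least two members. For a single collection
the two redundancies coincide. M\"obius inversion then gives (ii). If (ii)
holds, the atoms and both sides of \eqref{eq:scr} lie within bounded distances
of their counterparts for $\Ift$, so (i) follows from
Theorem~\ref{thm:existence}. That theorem also shows that (ii) and (iii) are
equivalent.
\end{proof}

Together with \eqref{eq:sandwich}, the bounds \eqref{eq:main} give
\eqref{eq:headline}. For the decomposition of two sources, only $\delta_3$ has
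to be finite. Because the error does not grow with the alphabets, the theorem
also fixes the behavior of the PID on long samples.

\begin{corollary}[Many copies]
\label{cor:copies}
Let a PID be invariant, with $m\geq2$ and $\delta_{m+1}<\infty$, and let
$(\bfX^k,T^k)$ consist of $k$ independent copies of $(\bfX,T)$. Then
\begin{equation*}
\tfrac1k\,\Icap(X_1^k,\ldots,X_m^k;T^k)\longrightarrow\min_iI(X_i;T).
\end{equation*}
If $m=2$ and $I(X_1;T)=I(X_2;T)$, the unique information of each source is
$\sqrt{kv/(2\pi)}+o(\sqrt k)$, where $v$ is the variance of
$D:=\log\bigl(p(T\mid X_1)/p(T\mid X_2)\bigr)$.
\end{corollary}

\begin{proof}
By \eqref{eq:headline}, we may replace $\Icap$ by $\Ipw$. Pointwise mutual
information adds over the copies, so the first claim follows from the law of
large numbers. In the second case, the unique information is
$\E(D_1+\cdots+D_k)_+ +O(1)$, with independent copies $D_j$ of the centered
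variable $D$. The central limit theorem gives the claim, since the normalized
sums have bounded second moments.
\end{proof}

The limit is the minimum mutual information \cite{shared,barrett}.

\section{An exact characterization}
\label{sec:exact}

An error term in Theorem~\ref{thm:main} is to be expected, as its hypothesis
tolerates bounded changes to the PID. To single out one measure, we can impose
the source chain rule exactly and retain monotonicity from local positivity.

\begin{theorem}[Characterization of $\Ift$]
\label{thm:exact}
Let a monotone PID satisfy \textnormal{(I1)} and the source chain rule. Then
$\Icap\leq\Ift$ on every distribution. If in addition $\Icap\geq\Ipw$ on every
distribution, then $\Icap=\Ift$.
\end{theorem}

\begin{proof}
The proofs of (R2) and (R3) use only monotonicity and the source chain rule,
so both rules hold with $\delta=0$. The first claim is then \eqref{eq:upper}.

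For the second, fix a distribution $p$ of $(\bfX,T)$ and forecasts $q_i$. We
embed $p$ in a mixture whose posteriors are close to these forecasts. Add new
symbols $*_t$, $t\in\cT$, to every source alphabet. Under the distribution
$r_i$, let $X_i$ be uniform on its old symbols, draw $T$ from
$q_i(\cdot\mid X_i)$, and let $X_j=*_T$ for all $j\neq i$. Put
\begin{equation*}
p_\varepsilon:=\varepsilon p+\frac{1-\varepsilon}m\sum_ir_i .
\end{equation*}
We indicate the distribution by a superscript. Rule (R2), with $Z$ the
component of the mixture, and rule (R3) give
\begin{equation*}
V^{p_\varepsilon}\geq\varepsilon V^p+\frac{1-\varepsilon}m\sum_iH^{r_i}(T\mid X_i).
\end{equation*}
Under $p_\varepsilon$, a new symbol determines $T$, while the posterior given
an old symbol of $X_i$ is $q_i^\varepsilon=q_i+O(\varepsilon)$. The hypothesis
$\Icap\geq\Ipw$ therefore yields
\begin{equation*}
V^{p_\varepsilon}\leq\varepsilon\,\E^p\max_i\log\frac1{q_i^\varepsilon(T\mid X_i)}
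+\frac{1-\varepsilon}m\sum_i\E^{r_i}\log\frac1{q_i^\varepsilon(T\mid X_i)} .
\end{equation*}
The last expectation exceeds $H^{r_i}(T\mid X_i)$ by an average
Kullback--Leibler divergence between $q_i$ and $q_i^\varepsilon$, which is
$O(\varepsilon^2)$ because $q_i>0$. Comparing the two displays, dividing by
$\varepsilon$ and letting $\varepsilon\to0$, we find
$V^p\leq\E^p\max_i\bigl(-\log q_i(T\mid X_i)\bigr)$. By
Lemma~\ref{lem:forecast}, $\Icap\geq\Ift$.
\end{proof}

For two sources, the first claim says that no measure of this kind has a
larger synergy than $\Ift$ on any distribution. The additional hypothesis says
that the unique information of the first source is at most
$\E(\iota_1-\iota_2)_+$: a source has unique information only to the extent
that it predicts the actual target better than the other one. The measure
$\Imin$ satisfies this hypothesis, since a minimum of averages is at least the
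average of the minima.

\section{The role of the assumptions}
\label{sec:assumptions}

\subsection{Dropping one of the principles}

Neither principle suffices for Theorem~\ref{thm:main}, even if it holds
exactly. Table~\ref{tab:measures} evaluates the four measures of
\cite{gutknecht} on three distributions. \textsc{Copy} is
Example~\ref{ex:copy}. In \textsc{Noise}, $X_1=T$ and $X_2$ are independent
uniform strings of $k$ bits. \textsc{Switch} is a $k$-bit version of the
examples in \cite{gutknecht,milzman}: the target is a uniform string, and an
independent fair coin, seen by both sources, decides which one of them also
sees the target.

On \textsc{Copy}, $\Ipw=I(X_1;T)=k$, so $\Ift=k$. On the other two
distributions, selecting the uninformed source gives $\Ift=0$. The remaining
entries follow directly from the definitions of the measures.

\begin{table}[htb]
\centering
\begin{tabular}{@{}lllcc@{}}
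\toprule
Measure & Principle satisfied exactly & Distribution & Value & $\Ift$\\
\midrule
$\Imin$ & local positivity & \textsc{Switch} & $k/2$ & $0$\\
$\Isx$ & source chain rule & \textsc{Noise} & $k-\log(2-2^{-k})$ & $0$\\
$\Rmin$ & source chain rule & \textsc{Noise} & $k$ & $0$\\
$\Iwedge$ & source chain rule & \textsc{Copy} & $0$ & $k$\\
\bottomrule
\end{tabular}
\caption{Invariant measures that satisfy one principle
\cite{williams,gutknecht} and differ from $\Ift$ by a fixed fraction of
$H(T)$. By \eqref{eq:main}, each violates the other principle by an unbounded
amount on three sources.}
\label{tab:measures}
\end{table}

\subsection{Dropping invariance}

Some invariance is indispensable. For targets presented as pairs, the chaining
construction of \cite{matthias} turns $\Ift$ into
$\Ift(\bfX;T_1)+\Ift(\bfX;T_2\mid T_1)$. This measure inherits the source
chain rule and bounded negative atoms from its two terms, but it depends on
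the encoding of the target and vanishes on \textsc{Copy}.

Property (I2), on the other hand, accounts for only a logarithm. Without it,
we can also let the defect grow with the target alphabet.

\begin{theorem}[Uniqueness without (I2)]
\label{thm:log}
Let a PID satisfy \textnormal{(I1)}, and let $m\geq2$. Suppose that its defect
is at most $\delta$ at all distributions with at most $m+1$ sources and at most
$4|\cT|^2$ target values. Then, for every $\bfX=(X_1,\ldots,X_m)$ and every
target with values in $\cT$,
\begin{equation*}
-3\delta\leq\Ift(\bfX;T)-\Icap(\bfX;T)\leq m\log\bigl(H(T)+3\bigr)+4m+(9m+1)\delta .
\end{equation*}
\end{theorem}

\begin{proof}
Property (I2) entered the proof of \eqref{eq:main} only through
Lemma~\ref{lem:exchange}, which we replace as follows. Apply (R5) with
$Z=(X,B,\ell)$. Since $XB$ is a function of $Z$, the bracket equals
$I(\ell;\widetilde T\mid X,B)\leq H(\ell)$, and so
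\begin{equation*}
V(XB,Y;\widetilde T)\leq V(Z,Y;\widetilde T)+H(\ell)+\delta .
\end{equation*}
The variable $Z$ determines the list
$\{t:q(t\mid X)\geq2^{-\ell}\}\times\{B\}$, which contains $\widetilde T$ and
has at most $2^\ell$ elements. The variable $Y$ determines a list of $2^\ell$
elements as before. Lemma~\ref{lem:lists} with constant weights gives
$V(Z,Y;\widetilde T)\leq\E\ell+1+6\delta$. Thus Lemma~\ref{lem:exchange} holds
with an additional term $H(\ell)$.

Now take forecasts within $\eta$ of the infimum in Lemma~\ref{lem:forecast},
and average each with the uniform distribution on $\cT$. This costs at most
one bit and allows $K=\lceil\log(2|\cT|)\rceil$. Every target in the proof then
has at most $|\cT|2^K\leq4|\cT|^2$ values, so the rules of
Lemma~\ref{lem:rules} apply with the present $\delta$. The proof of
\eqref{eq:main} gives the left inequality unchanged, and
\begin{equation*}
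V(\bfX;T)\leq\Vft(\bfX;T)+\eta+m+2+\sum_iH(\ell_i)+(9m+1)\delta .
\end{equation*}
Here $\E\ell_i\leq\Vft+\eta+2\leq H(T)+\eta+2$. Comparison with the geometric
distribution gives $H(\ell_i)\leq\log(1+\E\ell_i)+\log e$. Let $\eta\to0$ and
use $m+2+m\log e\leq4m$.
\end{proof}

In particular, defects of order $o(\log|\cT|)$ still determine the redundancy
up to $o(\log|\cT|)$. The logarithm in Theorem~\ref{thm:log} cannot be
replaced by a term of smaller order.

\begin{proposition}[The logarithm is necessary]
\label{prop:sharp}
There is a PID that satisfies \textnormal{(I1)} and has $\delta_n<\infty$ for
every $n$, and for which $\Ift-\Icap\geq\frac12\log\bigl(H(T)/6\bigr)$ on
two-source distributions with arbitrarily large $H(T)$.
\end{proposition}

\begin{proof}
For a distribution $\pi$ on $\cT$, let
$G_\pi(t):=|\{t':\pi(t')\geq\pi(t)\}|$ be the rank of $t$. We first show that,
for any other distribution $\rho$,
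\begin{equation}
\sum_t\pi(t)\sqrt{G_\pi(t)/G_\rho(t)}\leq2 .
\label{eq:rank}
\end{equation}
For every $j>0$, at most $j$ values have $G_\rho\leq j$. On a level set
$D=\{\pi\geq y\}$ we have $G_\pi\leq|D|$, so at most $|D|/c$ of its elements
satisfy $G_\pi>cG_\rho$. Integrating over $y>0$ gives
$\pi\{G_\pi>cG_\rho\}\leq1/c$. The sum in \eqref{eq:rank} is therefore at most
$1+\int_1^\infty s^{-2}\,ds=2$.

For a variable $X$ with posterior $\pi=p(\cdot\mid X)$, define two scores
whose average is the surprisal $-\log\pi(T)$:
\begin{equation*}
g^-_X:=\log G_\pi(T),\qquad g^+_X:=-2\log\pi(T)-\log G_\pi(T).
\end{equation*}
With $\rho=p(\cdot\mid X,Z)$, conditioning on $(X,Z)$ and using
\eqref{eq:rank} gives
\begin{align*}
\E\,2^{(g^-_{XZ}-g^-_X)/2}&=\E\sum_t\rho(t)\sqrt{G_\rho(t)/G_\pi(t)}\leq2,\\
\E\,2^{(g^+_{XZ}-g^+_X)/2}&\leq\E\sum_t\pi(t)\sqrt{G_\pi(t)/G_\rho(t)}\leq2 .
\end{align*}
Hence $\E(g^\pm_{XZ}-g^\pm_X)_+\leq4$. Put
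\begin{equation*}
W(\bfX;T):=\tfrac12\,\E\max_ig^-_{X_i}+\tfrac12\,\E\max_ig^+_{X_i}.
\end{equation*}
The scores depend only on the posterior and on $T$, so
$W(X_1Z,\ldots,X_mZ;T)=W(\bfX;T\mid Z)$. Apply Lemma~\ref{lem:layers} with
$c=4$ to the heights $u^\pm_{\bfa}:=g^\pm_{S_\emptyset}-g^\pm_{S_{\bfa}}$. It
shows that $H(T)-W$ lies within a bounded distance of the sums
\eqref{eq:redundancy} of the nonnegative family
$\frac12(\Lambda_{u^-}+\Lambda_{u^+})$.

Define $V(\bfX;T)$ by evaluating $W$ on those $X_i$ that are minimal in the
preorder ``is a function of''. Then $H(T)-V$ induces a PID satisfying (I1).
Every omitted variable determines a retained one, so $0\leq W-V\leq4m$. The
errors in the source chain rule are therefore bounded for each $n$, and by
M\"obius inversion so is the negative mass.

Finally, let $X_1$ and $X_2$ be independent and uniform on $\{1,\ldots,k\}$,
with $k\geq2$. Given both, let $N$ be uniform on $2^{X_2}$ values, and let
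$T=(X_1,X_2,N)$. Both sources give the target the same surprisal
$h=X_2+\log k$, so $\Vft\leq\E h$ by \eqref{eq:sandwich}. The posterior given
$X_2$ is uniform on its support, so $g^-_{X_2}=h$. Given $X_1$, the rank of $T$
is $\sum_{j=1}^{X_2}2^j<2^{X_2+1}$, so $g^+_{X_1}>h+\log k-1$. Neither source
is omitted, and we obtain $V-\Vft\geq\frac12\log(k/2)$. The claim follows from
$H(T)=2\log k+(k+1)/2\leq3k$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What remains of the choice}
The no-go theorem of \cite{gutknecht} obliges every PID to give up one of two
principles. Theorem~\ref{thm:main} shows that, for invariant PIDs, the larger
question is how much is given up. All those that yield only a bounded number
of bits agree with one another up to a bounded number of bits. To obtain a
substantially different decomposition, one has to accept unbounded negative
atoms or unbounded errors under conditioning.

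\paragraph{The meaning of negative atoms}
Measures with negative atoms have been asked to explain them
\cite{matthias,gutknecht}. For $\Ift$, each atom is a nonnegative layer atom
plus a bounded correction. The proof of Theorem~\ref{thm:existence} identifies
the two origins of this correction. A further observation occasionally
misleads, and the identity of the selected collection can itself carry up to
$\log m$ bits. By Theorem~\ref{thm:exact}, wherever the two-source synergy of
$\Ift$ is negative, so is that of every monotone invariant PID obeying the
source chain rule.

\paragraph{Amount and content}
A standard objection to $\Imin$ is that it compares how much the sources know
and disregards what they know \cite{harder}. The objection applies to $\Ift$
as well, as \textsc{Copy} shows. It was known that local positivity and
re-encoding invariance exclude zero redundancy there \cite{rauh,matthias}.
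Theorem~\ref{thm:main} says how far the two principles together go: for every
distribution, they reduce redundancy to a comparison of amounts, realization
by realization, up to a bounded error. A reader who regards content as
essential may take the theorem as an argument against one of its assumptions.

\paragraph{Limits of the result}
The constants are not optimized, and those for individual atoms grow quickly
with the number of sources. Theorem~\ref{thm:main} is thus informative for
targets of large entropy and says little about systems of a few bits, where
only the exact statements of Section~\ref{sec:exact} discriminate between
measures. We have not treated continuous variables. Nor have we decided
whether an invariant PID can be exactly locally positive while violating the
source chain rule by bounded amounts. If one exists, its atoms are given by
\eqref{eq:layer} up to a bounded error.

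\section{Conclusion}
\label{sec:conclusion}

For finite variables and any fixed number of sources, the source chain rule
and local positivity can be satisfied together up to a bounded number of bits.
Among invariant PIDs, requiring this for every number of sources determines
all atoms to the same kind of accuracy. The resulting redundancy is the
expected information of whichever source is least informative in the
realization at hand, and Milzman's fault-tolerance measure realizes it with an
exact source chain rule.

\section*{Use of AI tools}
The results and the text of this paper were produced by a large language
model. No argument relies on numerical computation.

\end{document}
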